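# How Far Can the Score Fokker–Planck Equation Extrapolate? Dimension-Free Horizons from the Denoising Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of a diffusion model at different noise levels are coupled by the score Fokker–Planck equation (FPE), so an exact score at one level determines all the others. We ask how much of this redundancy survives an error $\varepsilon=e^{-L}$. We study models that solve the score FPE exactly. We assume that a convex-gradient denoiser at *twice* the given noise variance has normalized squared error at most $k\gg L\gg1$, in an exponential-moment sense, on both data and model samples.

In any ambient dimension, we prove that a squared score error $\varepsilon$ at one level controls an overlap-weighted score loss up to distance $2\sqrt{L/k}$ upward and $\frac{2\sqrt2}{\pi}\sqrt{L/k}$ downward in log-variance. A total variation error $\varepsilon$ stays small up to distance $\frac4\pi\sqrt{L/k}$ downward. All three constants are optimal under this assumption. Conversely, every data distribution whose pointwise denoising error concentrates at $k$ near the given level admits a model that is $\varepsilon$-close to it there and almost singular to it beyond distance $\sqrt{8L/k}$ downward.

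## 1 Introduction

Score-based generative models (Song & Ermon, 2019; Song et al., 2021) are trained to estimate the score of the data at many noise levels. Lai et al. (2023) observed that these scores obey one evolution equation, the score FPE, and concluded that they are highly redundant. They solved the equation from a single initial score in two dimensions, and suggested using it to learn from noisy data. Daras et al. (2024) pursued a closely related idea through a consistency loss. Daras et al. (2025) found that this works poorly under strong corruption, and noted that the propagation of errors is not understood.

Uniqueness for the equation does not explain these findings, because a learned score is never exact. Suppose that the FPE is enforced perfectly and that the model is accurate at one level. Over what range of levels must it remain accurate, and which property of the data sets that range? We call this range the *horizon*.

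**Our contributions.** We show that the horizon is governed by the denoising loss.

- (a) We construct a recentred heat kernel that depends analytically on the noise level. Its growth is controlled by a denoiser at twice that level, with no dependence on the ambient dimension (Proposition 3.1).
- (b) If this denoiser has concentrated error at most $k$ on data and model samples, and $1\ll L\ll k$, we obtain horizons of order $\sqrt{L/k}$ in both directions (Theorems 4.2 and 4.3). Their constants are optimal (Theorem 4.5).
- (c) We prove a converse for each individual data distribution, in terms of its pointwise denoising error (Theorem 4.4). For Gaussian data with any covariance, for example, (b) and (c) locate the downward total variation horizon within a factor $\pi/\sqrt2$.
- (d) Under the same assumption, we find the exact worst-case exponent of the number of noisy samples needed to lower the noise level slightly (Corollary 5.1).

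The results are information-theoretic. We do not analyze nonzero FPE residuals or the cost of optimization.

## 2 Background

We use the forward process $X_t=X+B_t$ in $\mathbb R^d$, where $B_t$ is a Brownian motion. The VE and VP processes reduce to it by changes of time and scale. Let $\gamma_t$ be the $\mathcal N(0,tI)$ density, and let $Z,Z'$ be independent standard Gaussian vectors. For a probability measure $p$, put $p_t=p*\gamma_t$ and $s^p_t=\nabla\log p_t$. This field solves the score FPE

$$\partial_ts=\tfrac12\nabla\big(\operatorname{div}s+|s|^2\big).$$

Conversely, by the Hopf–Cole transform and Widder's theorem, every smooth conservative solution on $t>0$ arises in this way from a positive measure. A *model* will mean such a solution with $p$ a probability measure. The data law is $q$.

**Comparing a model with the data.** Draw a fair sign $S$. Then draw $X\sim p$ if $S=1$ and $X\sim q$ otherwise. Define

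$$h_t=\frac{p_t-q_t}{p_t+q_t},\qquad \mathrm{TV}(t)=\mathbb E|h_t(X_t)|,\qquad \Delta(t)=\mathbb E\,h_t(X_t)^2 .$$

These are the total variation distance and the Le Cam divergence between $p_t$ and $q_t$. They satisfy $\mathrm{TV}^2\le\Delta\le\mathrm{TV}$. The score error at level $t$ is

$$e(t)=t\,\mathbb E|\nabla h_t(X_t)|^2=t\int|s^p_t-s^q_t|^2\rho_t,\qquad \rho_t=\frac{2p_t^2q_t^2}{(p_t+q_t)^3}.$$

The overlap weight satisfies $\rho_t\le\frac8{27}\min(p_t,q_t)$, so the usual score matching error bounds $e(t)$. If $q/3\le p\le3q$, the two errors agree up to absolute constants.

The process $h_t(X_t)=\mathbb E[S\mid X_t]$ is a bounded reverse martingale. Hence the integrated loss is

$$\mathcal J(t,t'):=\int_t^{t'}e(u)\frac{du}u=\Delta(t)-\Delta(t')=\mathbb E\big(h_t(X_t)-h_{t'}(X_{t'})\big)^2. \tag{1}$$

**Denoising loss.** A *denoiser* is a map $D$ of at most linear growth that is almost everywhere the gradient of a convex function. Posterior means and nearest-point projections are denoisers. If $m_u$ is the posterior mean for $q$ at level $u$, put

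$$r(x,u)=\frac1u\,\mathbb E|x-m_u(x+\sqrt uZ)|^2,\qquad k_q(u)=\int r(x,u)\,q(dx).$$

Thus $k_q(u)\le d$ is the minimum of the noise-prediction loss at level $u$.

## 3 A recentred heat kernel for diffusion

The measures $\gamma_t$ and $\gamma_{te^{\lambda}}$ are almost singular once $|\lambda|\gg d^{-1/2}$. A direct comparison of noise levels therefore depends on $d$. We avoid this by letting the coordinates move with the noise level.

Rescale so that a chosen base level equals $1$. Fix a denoiser $D$ and $\tau>0$, and let $\bar D=D*\gamma_\tau$. For $z\in\mathbb C$, define

$$W_z(x,y)=(2\pi)^{-d/2}\exp\Big(-\tfrac12\sum_j\big(y_j-x_j+z(\bar D_j(y)-x_j)\big)^2\Big)\det\big(I+z\nabla\bar D(y)\big),$$

$$V(x,y)=|x-\bar D(y)|^2+\|\nabla\bar D(y)\|_F^2 .$$

**Proposition 3.1 (Recentred kernel).** *Let $a\ge0$ and $b\in\mathbb R$.*

1. *The map $T_a(y)=(y+a\bar D(y))/(1+a)$ is a diffeomorphism, and $W_a(x,\cdot)$ is the density of $T_a^{-1}(x+Z/(1+a))$.*
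2. *$|W_{a+ib}|\le W_ae^{b^2V/2}$ and $-V\le\partial_a^2\log W_a\le0$.*
3. *$\min(1,\tau)\,V(x,y)\le\mathbb E|x-D(y+\sqrt\tau Z')|^2$.*
4. *The variable $M=\partial_a\log W_a(x,x+Z)|_{a=0}$ has mean zero, and*
$$\mathbb Ee^{bM}\le\mathbb E\exp\Big(\tfrac{b^2}2(1+\tau^{-1})\,|x-D(x+\sqrt{1+\tau}\,Z)|^2\Big).$$

By part 1, observing through $W_a$ is equivalent to observing at noise level $(1+a)^{-2}$. By parts 2 and 3, the dependence on $a$ is controlled by a denoising error. The choice $\tau=1$ balances the two terms of $V$, which is why the doubled noise level appears.

A first consequence needs no assumption on $p$ or $q$.

**Proposition 3.2.** *For all $p,q$ and $0<t'<t$,*

$$\mathrm{TV}(t')-\mathrm{TV}(t)\le\Big(\frac1{\sqrt{t'}}-\frac1{\sqrt t}\Big)\Big(\mathbb E\big|X-\mathbb E[X\mid X_{2t}]\big|^2\Big)^{1/2}.$$

Thus a balanced binary attribute of a distribution cannot emerge over a window of log-variance much shorter than $k^{-1/2}$, where $k\geq1$ bounds the normalized denoising loss at the doubled level.

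## 4 Extrapolation horizons of the score FPE

From now on, statements concern sequences of instances with $L=\log(1/\varepsilon)\to\infty$. The quantities $d,p,q,t_0,k,\theta$ may vary along the sequence. The positive constants $\kappa,\eta,\alpha$ are fixed, and inequalities are asserted for all sufficiently late instances.

**Assumption 4.1 (Denoising dimension $k$ at level $t_0$).** There are a denoiser $D$, a level $u=(2+o(1))t_0$, and $\theta\in(0,1]$ with $L=o(\theta k)$, such that

$$\mathbb E\exp\Big(\theta\,\frac{|X-D(X_u)|^2}{u}\Big)\le e^{\theta k}\qquad\text{for }X\sim p\text{ and for }X\sim q .$$

When the error concentrates, $k$ can be taken asymptotic to the larger of its two means. The assumption covers arbitrary laws on a common subspace of dimension about $k$. It also covers arbitrary laws on a common set of metric entropy of order $k$. Appendix A gives details, and shows that the condition on $p$ cannot be dropped.

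### 4.1 Extrapolating below the observed noise level

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and $\mathrm{TV}(t_0)\le\varepsilon$. If $\lambda=\kappa\sqrt{L/k}$ with $\kappa<4/\pi$, then*

$$\mathrm{TV}(t_0e^{-\lambda})\le\varepsilon^{c}$$

*for some $c=c(\kappa)>0$.*

The proof uses $W_z$ to turn the problem into the extrapolation of one entire function from an interval. The constant is the value of $\frac1\pi\int_{\mathbb R}\min(y^2,1)\,y^{-2}dy$.

### 4.2 Extrapolating from a single score

A small score error at one level does not imply a small total variation distance, since scores do not see the weights of well-separated modes. It does imply that no new discrepancy appears at nearby levels.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $e(t_0)\le\varepsilon$. Let $\lambda=\kappa\sqrt{L/k}$.*

1. *If $\kappa<2$, then $\mathcal J(t_0,t_0e^{\lambda})\le\varepsilon^{(1-\kappa/2)^2-o(1)}$.*
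2. *If $\kappa<2\sqrt2/\pi$, then $\mathcal J(t_0e^{-\lambda},t_0)\le\varepsilon^c$ for some $c=c(\kappa)>0$.*

### 4.3 A converse for each data distribution

One might hope that short horizons occur only for contrived data. The next theorem starts from an arbitrary $q$.

**Theorem 4.4.** *Suppose that $0<k_-\le r(x,u)\le k_+$ for all $x$ in a measurable set $E$ and all $u\in[t_0e^{-\lambda},t_0]$. Assume that $L=o(k_+)$ and*

$$\lambda\ge(1+\eta)\sqrt{8Lk_+}\,/\,k_- .$$

*Then there is a model $p$ with*

$$\mathrm{TV}(t_0)\le\varepsilon,\qquad \mathrm{TV}(t_0e^{-\lambda})\ge q(E)-o(1).$$

*If $q$ satisfies the conditions of Assumption 4.1, then $p$ can be chosen so that the pair satisfies it with dimension $(1+o(1))k$.*

By (1), this model has total score loss at most $\varepsilon$ over all levels above $t_0$.

Suppose that the errors concentrate and that $k_q$ varies slowly near $t_0$. Then Theorems 4.2 and 4.4 place the downward total variation horizon of $q$, among models obeying Assumption 4.1, asymptotically between

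$$\frac4\pi\sqrt{\frac L{k_q(2t_0)}}\qquad\text{and}\qquad\sqrt{\frac{8L}{k_q(t_0)}} . \tag{2}$$

Appendix A verifies this for every $q=\mathcal N(0,\Sigma)$ with $k_q(t_0)\gg L$. There $k_q(u)=\operatorname{tr}\Sigma(\Sigma+uI)^{-1}$, and the bounds in (2) differ by a factor of at most $\pi/\sqrt2$.

### 4.4 Optimality of the constants

**Theorem 4.5.** *Fix $\alpha>0$. Let $L=o(d)$, $k=d\alpha/(\alpha+2)$ and $\lambda=\kappa\sqrt{L/k}$. In each case below there are pairs $(p,q)$ on $\mathbb R^d$ that satisfy Assumption 4.1 with dimension $(1+o(1))k$ and have the stated properties.*

1. *If $\kappa>4/\pi$: $\Delta(t_0)\le\varepsilon^2$, hence $\mathrm{TV}(t_0)\le\varepsilon$, and $\mathrm{TV}(t_0e^{-\lambda})\to1$.*
2. *If $\kappa>2\sqrt2/\pi$ and $L\gg\log d$: $e(t_0)\le\varepsilon$ and $\mathcal J(t_0e^{-\lambda},t_0)\to1$.*
3. *If $\kappa>2$ and $L\gg\log d$: $e(t_0)\le\varepsilon$ and $\mathcal J(t_0,t_0e^{\lambda})\to1$.*

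For these pairs, a linear denoiser at level $ct_0$ has normalized error $(1+o(1))\,d\alpha/(\alpha+c)$. Theorems 4.2 and 4.3 would therefore be false if the factor $2$ in Assumption 4.1 were replaced by any larger constant.

## 5 Implications for training

**Corollary 5.1 (Learning from noisy data).** *Let $\lambda\to0$ and $k\lambda^2\to\infty$. Let $\mathcal P$ be a finite class of at least two laws, whose pairs satisfy Assumption 4.1 uniformly for $L\asymp k\lambda^2$. From*

$$n\ge\exp\big((\pi^2/8+\eta)k\lambda^2\big)\log|\mathcal P|$$

*samples of $q_{t_0}$, with $q\in\mathcal P$, one can estimate $q_{t_0e^{-\lambda}}$ with total variation error $o(1)$ in probability.*

*Conversely, there is such a class of two laws that one sample at level $t_0e^{-\lambda}$ distinguishes with error $o(1)$, while $\exp((\pi^2/8-\eta)k\lambda^2)$ samples at level $t_0$ give advantage $o(1)$.*

**Corollary 5.2 (Matching scores on a grid).** *Let $t_0<\dots<t_n$, with $e(t_j)\le\varepsilon$ for all $j$. Suppose that Assumption 4.1 holds at $t_j$ with dimension $k_j$, uniformly in $j$, and that*

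$$\log(t_{j+1}/t_j)\le\kappa\sqrt{L/k_j},\qquad\kappa<2+2\sqrt2/\pi .$$

*Then $\mathrm{TV}(t_0)^2\le\Delta(t_n)+n\varepsilon^c$ for some $c=c(\kappa)>0$.*

So, under exact self-consistency, a density of supervised levels proportional to the square root of the denoising loss suffices.

## 6 Related work and discussions

Lai et al. (2023) and Deveney et al. (2023) study how FPE residuals affect the probability flow ODE. Daras et al. (2024) prove that exact scores above a noise level have a unique consistent extension below it. Daras et al. (2025) give sample complexity bounds for finite Gaussian mixtures with heterogeneous noise. Our results quantify the extension without a parametric model.

Song & Ermon (2020) proposed noise ratios $1+\Theta(d^{-1/2})$ from a heuristic about overlapping shells. Xun & Price (2026) use random codebooks to show that samplers with polynomially many queries need $\widetilde\Omega(\sqrt d)$ levels. Wang & Zhang (2026) match this using analytic interpolation of scores, and arXiv:2612.31494 gives a sampler adapted to an intrinsic dimension. These works concern query complexity up to logarithmic factors. We ask what an entire score function at one level determines, and obtain exact constants together with a converse for individual distributions.

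Conditional stability for the backward heat equation goes back to John (1960). The standard logarithmic convexity estimate is in $L^2(dx)$, and converting it to total variation costs factors that depend on the dimension. Polyanskiy et al. (2017) use complex analysis to study related moduli in population recovery. Proposition 3.2 complements the upper bounds on critical windows of Li & Chen (2024).

Several ingredients are classical.

- Gaussian change of variables under monotone shifts is treated by Üstünel & Zakai (2000).
- Splitting an observation into two with independent noises is used in self-supervised denoising (Pang et al., 2021).
- Lemma B.2 adapts the factorization behind Wiener's (1949) prediction theory.
- The lower bounds use soft covering (Wyner, 1975; Han & Verdú, 1993). The variance $\omega^2$ in Appendix B.7 is $d$ times the Gaussian channel dispersion (Polyanskiy et al., 2010).
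- Inequality (4) is a known one-sided deviation bound for convex functions; see Paouris & Valettas (2018) for stronger versions.

## 7 Conclusion

For exact solutions of the score FPE with concentrated denoising error $k\gg L$, accuracy $e^{-L}$ at one level extends over a range of order $\sqrt{L/k}$ in log-variance. In the downward direction this order is also a barrier for each distribution with a concentrated, regular denoising error. The exact constant for an individual distribution, the optimal constant in Corollary 5.2, and the exact exponent at a fixed noise ratio remain open.

## Appendix A. Instantiations of the assumption

**Subspaces.** Let $p$ and $q$ lie in a subspace of dimension $k_0\gg L$, and let $D$ be the orthogonal projection. The normalized error is $\chi^2_{k_0}$. Assumption 4.1 holds with $\theta=\sqrt{L/k_0}$ and $k=k_0/(1-2\theta)$.

**Sets of small entropy.** Suppose that $N$ balls of radius $\sqrt{t_0}$ cover both supports, and let $D$ return the nearest centre. Compare that centre with one within $\sqrt{t_0}$ of $X$. This gives

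$$|X-D(X_u)|\le3\sqrt{t_0}+2\sqrt u\max_j(Z\cdot n_j)_+$$

for at most $N$ unit vectors $n_j$ that depend only on $X$. A Gaussian union bound gives the assumption with $\theta=1/32$ and $k=C\log N$, provided $L=o(\log N)$.

**Gaussian data.** Let $q=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_j$. The error $(X-m_u(X_u))/\sqrt u$ is Gaussian with variances $\sigma_j/(\sigma_j+u)\le1$. So $q$ satisfies the exponential bound with $k=k_q(u)/(1-2\theta)$ for $\theta<1/2$. In an eigenbasis,

$$r(x,u)=\sum_j\frac{ux_j^2+\sigma_j^2}{(\sigma_j+u)^2}.$$

Under $q$ this has variance at most $2k_q(u)$. It changes by a factor of at most $e^{2\lambda}$ across the window. Hence Theorem 4.4 applies with $k_\pm=(1\pm o(1))k_q(t_0)$ and $q(E)\to1$, which proves (2).

**The condition on the model is needed.** The law $q=\delta_0$ has zero denoising error. For fixed $k'$, it becomes indistinguishable from $q'=\mathcal N(0,k't_0I/d)$ at all levels above $t_0/2$ as $d\to\infty$. Applying Theorem 4.4 to $q'$ gives models that separate from $q$ within distance $O(\sqrt{L/k'})$. Here $k'$ is arbitrarily large.

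## Appendix B. Proofs and discussions

Constants $c,C>0$ may depend on the fixed parameters. We put $B=\sqrt{2L}$, and write $\phi$ for the standard normal density on $\mathbb R$. Let $\mathbb P_a$ be the law of $(S,X,Y)$ when $Y$ has conditional density $W_a(X,\cdot)$.

### B.1 Proof of Proposition 3.1

The map $\bar D$ is the gradient of a smooth convex function. Thus $T_a$ is the gradient of a smooth strongly convex function, and is a diffeomorphism. Part 1 is the change of variables formula.

Let $\mu_j\ge0$ be the eigenvalues of $\nabla\bar D(y)$. Replacing $a$ by $a+ib$ multiplies the modulus of the exponential factor by $e^{b^2|x-\bar D|^2/2}$. Also $|1+(a+ib)\mu_j|\le(1+a\mu_j)e^{b^2\mu_j^2/2}$, and

$$\partial_a^2\log W_a=-|x-\bar D|^2-\sum_j\frac{\mu_j^2}{(1+a\mu_j)^2}.$$

This proves part 2.

Write $D'=D(y+\sqrt\tau Z')$. Then $\mathbb ED'=\bar D(y)$ and $\mathbb E[D'Z'^{\top}]=\sqrt\tau\,\nabla\bar D(y)$. Bessel's inequality gives

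$$\mathbb E|x-D'|^2\ge|x-\bar D|^2+\tau\|\nabla\bar D\|_F^2,$$

which is part 3.

Finally, at $y=x+Z$,

$$M=(x-\bar D(y))\cdot Z+\operatorname{div}\bar D(y)=\mathbb E_{Z'}\big[(x-D')\cdot(Z-Z'/\sqrt\tau)\big].$$

The vector $Z-Z'/\sqrt\tau$ has covariance $(1+\tau^{-1})I$. It is independent of $Z+\sqrt\tau Z'$, and hence of $D'$. Part 4 follows from Jensen's inequality. ∎

### B.2 Proof of Proposition 3.2

Rescale to $t=1$. Take $\tau=1$, let $D$ be the posterior mean of $X$ at level $2$, and put $a=t'^{-1/2}-1$. By Proposition 3.1, $\log(W_a/W_0)\ge aM-a^2V/2$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\tfrac{a^2}2\,\mathbb E|X-D(X_2)|^2 .$$

We have $\mathrm{TV}((1+a)^{-2})=\int|\mathbb E[SW_a(X,y)]|\,dy$. So $\mathrm{TV}(t')-\mathrm{TV}(1)\le\|\mathbb P_a-\mathbb P_0\|_1$, and Pinsker's inequality finishes the proof. ∎

### B.3 Two lemmas

**Lemma B.1.** *Suppose that Assumption 4.1 holds. Rescale a base level $(1+o(1))t_0$ to $1$, and take $\tau=u-1$ and $K=2(1+\eta)k$. Then $\mathbb P_a(V>K)\le\varepsilon^2$ uniformly for $0\le a\le C\sqrt{L/k}$.*

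*Proof.* Here $u\to2$ and $\tau\to1$. Part 3 of Proposition 3.1 and Jensen's inequality give $\mathbb E_0\exp(\theta\min(1,\tau)V/u)\le e^{\theta k}$. Hence $\mathbb P_0(V>K)\le e^{-\eta\theta k/2}$.

By concavity, $W_a/W_0\le e^{aM}$. Put $\theta'=2a^2(1+\tau^{-1})u$, which is $O(L/k)$ and so is at most $\theta$. Part 4 and Jensen's inequality give $\mathbb E_0e^{2aM}\le e^{\theta'k}=e^{O(L)}$. The claim follows from Cauchy–Schwarz and $L=o(\theta k)$. ∎

Let $\Omega(\xi)=\min(\xi^2/2,L)$. Its harmonic extension to the right half-plane is

$$U(\sigma+iy)=\frac1\pi\int\frac{\sigma\,\Omega(y+\xi)}{\sigma^2+\xi^2}\,d\xi .$$

The function $\Omega$ is even and nondecreasing in $|\xi|$, and $\Omega-\xi^2/2$ is concave. These facts give, respectively, the two bounds

$$U(\sigma)\le U(\sigma+iy)\le U(\sigma)+y^2/2. \tag{3}$$

Moreover $U(\zeta B)=L\Psi(\zeta)$, where

$$\frac{\Psi(\zeta)}{\zeta}=\frac1\pi\int\frac{\min(y^2,1)}{\zeta^2+y^2}\,dy\ \uparrow\ \frac4\pi\qquad\text{as }\zeta\downarrow0 .$$

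**Lemma B.2.**

*(i) Fix $\kappa'<2/\pi$ and $\eta\in(0,1)$. Let $R=\sqrt{2/\eta}$ and $1\le v_1\le\kappa'B$. Suppose that $f$ is entire, that $|f|\le2\varepsilon$ on $[-RB,0]$, and that*

$$|f(v+ib)|\le e^{b^2/2-\eta(v-v_1)^2/2}\qquad\text{for }v\ge-RB .$$

*Then $|f(v_1)|\le\varepsilon^c$.*

*(ii) Fix $\kappa'>2/\pi$ and let $v_0=\kappa'B$. There is a real function $g$ with $\|g\|_2\le\varepsilon^c$ and*

$$\sup_{v\le0}|\phi(v-v_0)+(g*\phi)(v)|\le\varepsilon^{1-o(1)} .$$

*Proof of (i).* For real $\xi$, move the contour of $\int_{-RB}^\infty f(v)e^{-i\xi v}dv$ to imaginary part $-\operatorname{sgn}(\xi)\min(|\xi|,B)$. The horizontal part is at most $Ce^{-\Omega(\xi)}$, and the vertical part is at most $Be^{-2L}$. The integral over $[-RB,0]$ is at most $2RB\varepsilon$.

So $F(z)=\int_0^\infty f(v)e^{-zv}dv$ satisfies $|F(i\xi)|\le CBe^{-\Omega(\xi)}$. It is bounded and holomorphic on the right half-plane, and continuous up to the boundary. The Poisson inequality for $\log|F|$ and (3) give

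$$|F(\sigma+iy)|\le CBe^{-L\Psi(\zeta)},\qquad\sigma=\zeta B .$$

Fix $\zeta>0$ with $\Psi(\zeta)>2\kappa'\zeta$. Let $\chi$ be a translate of a fixed smooth bump, supported in $[v_1-1,v_1+1]$, with $\chi(v_1)=1$. Write $\chi f$ as the product of $\chi e^{\sigma v}$ and $fe^{-\sigma v}1_{v>0}$. Then

$$\|\widehat{\chi f}\|_\infty\le CB^2e^{\sigma(v_1+1)-L\Psi(\zeta)}\le e^{-cL},$$

because $\sigma v_1\le2\kappa'\zeta L$. Cauchy's estimates also give $|\widehat{\chi f}(\xi)|\le C\xi^{-2}$. By Fourier inversion,

$$|f(v_1)|\le\int\min(e^{-cL},C\xi^{-2})\,d\xi\le Ce^{-cL/2}.$$

*Proof of (ii).* Let $O$ be holomorphic on the right half-plane with $|O|=e^{-U}$. Then $\varepsilon\le|O|\le1$.

The two-sided Laplace transform of $\phi(\cdot-v_0)$ is $G(z)=e^{-zv_0+z^2/2}$. The quotient $G/O$ has Gaussian decay on vertical lines. By the Paley–Wiener theorem, it is the transform of a function $w$ with $e^{-\sigma v}w\in L^2$ for all $\sigma\ge0$. Plancherel's theorem, (3) and $U\le L$ give, with $\sigma=\zeta B$,

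$$\|w1_{v<0}\|_2\le\|e^{-\sigma v}w\|_2\le C\sqrt B\,e^{-L(2\kappa'\zeta-\zeta^2-\Psi(\zeta))}.$$

For a small fixed $\zeta$, this is at most $\varepsilon^c$.

Let $F_+$ and $F_-$ be the transforms of $w1_{v>0}$ and $w1_{v<0}$. On the imaginary axis, $G=OF_++OF_-$. Define

$$\hat g(\xi)=-O(i\xi)F_-(i\xi)\,e^{\xi^2/2}\,1_{|\xi|\le B}.$$

Since $|O(i\xi)|=e^{-\xi^2/2}$ on this interval, $\|g\|_2\le\varepsilon^c$.

The function $f=\phi(\cdot-v_0)+g*\phi$ has transform $OF_++OF_-1_{|\xi|>B}$. The first term is in the Hardy space $H^2$, so it represents a function that vanishes on $v<0$. In the second term $|O|=\varepsilon$. Hence $\|f1_{v<0}\|_2\le\varepsilon$.

Each derivative of $f$ has $L^2$ norm bounded independently of $L$. The Gagliardo–Nirenberg inequality on the half-line gives $\sup_{v\le0}|f|\le C_n\varepsilon^{1-1/(2n)}$ for every $n$. Finally, replace $g$ by its real part. ∎

### B.4 Proof of Theorem 4.2

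We prove a more general statement. For $\psi=\psi(S,X)$ with $|\psi|\le1$, let $\|\psi\|_t=\mathbb E|\mathbb E[\psi\mid X_t]|$. This is nonincreasing in $t$. We show that $\|\psi\|_{t_0}\le\varepsilon$ implies $\|\psi\|_{t}\le\varepsilon^c$ at $t=t_0e^{-\lambda}$. The theorem is the case $\psi=S$.

Choose $\eta$ and $\kappa'$ with $\frac\kappa2\sqrt{(1+\eta)/(1-\eta)}<\kappa'<2/\pi$. Put

$$K=2(1+\eta)k,\qquad A=\sqrt{K/(1-\eta)},\qquad R=\sqrt{2/\eta},\qquad a(z)=(z+RB)/A .$$

Use the base level $t_0(1+a(0))^2$. Then $v=0$ corresponds to $t_0$, and $v\in[-RB,0]$ corresponds to levels at least $t_0$. The level $t$ corresponds to $v_1=(1+o(1))A\lambda/2\in[1,\kappa'B]$.

Let $G(y)=\operatorname{sgn}\mathbb E[\psi W_{a(v_1)}(X,y)]$, and define

$$f(z)=e^{-\eta(z-v_1)^2/2}\int G(y)\,\mathbb E\big[\psi\,1_{V\le K}\,W_{a(z)}(X,y)\big]dy .$$

For a fixed instance, on $\{V\le K\}$ we have $|W_z|\le W_0e^{C'(1+|y-x|)}$ locally uniformly in $z$. So $f$ is entire.

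Part 2 of Proposition 3.1 gives the growth bound in Lemma B.2(i), because $K/A^2=1-\eta$. Part 1 and Lemma B.1 give $|f|\le\varepsilon+\varepsilon^2$ on $[-RB,0]$. They also give $f(v_1)\ge\|\psi\|_t-\varepsilon^2$. Lemma B.2(i) completes the proof. ∎

### B.5 Proof of Theorem 4.3

Let $H(X)=\mathbb E[h_{t_0}(X_{t_0})\mid X]$. The Gaussian Poincaré inequality, applied conditionally on $X$, gives

$$\mathbb E\big(h_{t_0}(X_{t_0})-H(X)\big)^2\le e(t_0)\le\varepsilon .$$

*Part 1.* Choose $\eta$ with $\kappa'=\frac\kappa2\sqrt{1+\eta}<1$. Put $K=2(1+\eta)k$ and $a_1=\sqrt{2L/K}$, and use the base level $t_0(1+a_1)^2$. Then $a_1$ corresponds to $t_0$. The level $t=t_0e^\lambda$ corresponds to $a_2=(1-\kappa'+o(1))a_1$. Let

$$G=\tfrac14\big(h_{t_0}(T_{a_1}Y)-H(X)\big)^2\in[0,1],\qquad F(a)=\mathbb E_a[G1_{V\le K}] .$$

By part 2 of Proposition 3.1, $e^{Ka^2/2}F(a)$ is a mixture of log-convex functions, and so is log-convex. Since $F(0)\le1$ and $F(a_1)\le\varepsilon$, it is at most $1$ at both ends of $[0,a_1]$. Therefore

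$$F(a_2)\le e^{-Ka_2^2/2}=\varepsilon^{(1-\kappa')^2+o(1)} .$$

Under $\mathbb P_{a_2}$, the variable $Y$ is a function of an observation at level $t$. By Lemma B.1, $H(X)$ can thus be predicted from $X_t$ with mean squared error at most $4F(a_2)+4\varepsilon^2$.

By (1), $\mathcal J(t_0,t)$ is the least mean squared error in predicting $h_{t_0}(X_{t_0})$ from $X_t$. So $\mathcal J(t_0,t)\le2\varepsilon+8F(a_2)+8\varepsilon^2$. Now let $\eta\downarrow0$.

*Part 2.* Let $t=t_0e^{-\lambda}$ and $\psi=(S-H(X))/2$. Then $\|\psi\|_{t_0}\le\sqrt\varepsilon$. Since $\sqrt2\kappa<4/\pi$, Appendix B.4 applies with $L/2$ in place of $L$. It gives

$$\mathbb E\big|h_t(X_t)-\mathbb E[H\mid X_t]\big|\le2\varepsilon^c .$$

Also $\mathbb E\operatorname{Var}(H\mid X_t)\le\mathbb E\operatorname{Var}(H\mid X_{t_0})\le\varepsilon$. Insert $\mathbb E[H\mid X_t]$ and $H$ between the two terms in (1). This gives $\mathcal J(t,t_0)\le3(4\varepsilon^c+2\varepsilon)$. ∎

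### B.6 Proof of Theorem 4.4

Rescale to $t_0=1$ and put $t=e^{-\lambda}$. Let $\iota_u(x,y)=\log(\gamma_u(y-x)/q_u(y))$. As a function of $Z$,

$$\iota_u(x,x+\sqrt uZ)=-\log\int e^{Z\cdot(x'-x)/\sqrt u-|x'-x|^2/(2u)}\,q(dx')$$

is concave, and its mean squared gradient is $r(x,u)$. Its variance is therefore at most $r(x,u)$.

Its mean $I_u(x)$ is the relative entropy of $\gamma_u(\cdot-x)$ with respect to $q_u$. The relative de Bruijn identity (Verdú, 2010) gives $u\,\partial_uI_u(x)=-r(x,u)/2$.

For a smooth concave $F$ and $b>0$,

$$\mathbb P\big(F(Z)>\mathbb EF+b\big)\le\exp\big(-b^2/(2\,\mathbb E|\nabla F|^2)\big). \tag{4}$$

To see this, let the event have probability $\delta>0$. Talagrand's (1996) inequality couples $Z$ with a copy $\tilde Z$ conditioned on the event, so that $\mathbb E|\tilde Z-Z|^2\le2\log(1/\delta)$. Concavity gives $b\le\mathbb E\,\nabla F(Z)\cdot(\tilde Z-Z)$, and Cauchy–Schwarz gives (4).

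**Construction.** Put $L'=L+3$ and

$$w(x)=\exp\Big(-I_1(x)-\sqrt{2L'r(x,1)}-2L'\Big).$$

Let $\{x_j\}$ be a Poisson process with intensity $q(dx)/w(x)$. Put $\tilde p=\sum_jw(x_j)\delta_{x_j}$, so that $\mathbb E\tilde p=q$.

**Closeness at level $1$.** Split $\gamma_1(y-x)$ according to whether $w(x)\gamma_1(y-x)>e^{-2L'}q_1(y)$. By (4), the part where this holds has mass at most $e^{-L'}$ for every $x$. The contribution of the other part to $\tilde p_1(y)$ has variance at most $e^{-2L'}q_1(y)^2$. Hence $\mathbb E\|\tilde p_1-q_1\|_1\le3e^{-L'}$.

With probability at least $3/4$, this norm is at most $12e^{-L'}\le\varepsilon$. On that event, the normalization $p$ of $\tilde p$ satisfies $\mathrm{TV}(1)\le\varepsilon$.

**Separation at level $t$.** For $x\in E$,

$$I_t(x)-I_1(x)\ge\lambda k_-/2\ge(1+\eta)\sqrt{2Lk_+}.$$

Since $L=o(k_+)$, Chebyshev's inequality shows that $w(x)\gamma_t(y-x)\ge e^Lq_t(y)$ outside a set of $\gamma_t(\cdot-x)$-measure $o(1)$. This holds uniformly on $E$.

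Let $\mathcal A=\{\tilde p_t\ge e^Lq_t\}$. By Markov's inequality, $\tilde p_t(\mathcal A)\ge\tilde p(E)-o(1)$ with probability $1-o(1)$. The variable $\tilde p(E)$ has mean $q(E)$ and variance at most $\sup w\le e^{-2L}$. Also $q_t(\mathcal A)\le e^{-L}\tilde p(\mathbb R^d)$. So $\mathrm{TV}(t)\ge q(E)-o(1)$ with probability $1-o(1)$.

**The assumption on $p$.** With probability at least $3/4$, the exponential moment in Assumption 4.1 under $\tilde p$ is at most four times its value under $q$. After normalization, this changes $k$ by $O(1/\theta)=o(k)$.

The three events have a common realization. ∎

### B.7 Proof of Theorem 4.5

Take $t_0=1$. Let $x_1,\dots,x_N$ be independent and uniform on the sphere $|x|^2=\alpha d$. Let $S_1,\dots,S_N$ be independent fair signs. Put $Q_t=\gamma_{\alpha+t}$ and $\iota_t(x,y)=\log(\gamma_t(y-x)/Q_t(y))$.

**Lemma B.3.** *Let $t\in[1/2,2]$.*

*(i) If a signed kernel satisfies $\int|\Theta(x,y)|dy\le2$ and $|\Theta(x,\cdot)|\le\delta NQ_t$, then*

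$$\mathbb E\Big\|N^{-1}\sum_jS_j\Theta(x_j,\cdot)\Big\|_1\le\sqrt{2\delta}.$$

*(ii) Let $Y$ depend on the code only through $x_1$. Suppose that $|Y|\le C\sqrt d$ and $\iota_t(x_1,Y)\ge\log(Nd)+3L$ with probability at least $1-\delta$. Then $x_1$ is the only codeword reaching this threshold with probability at least $1-\delta-e^{-3L}$.*

*Proof.* For (i), use $\|f\|_1^2\le\int f^2/Q_t$ and the orthogonality of the signs.

For (ii), write $Q_t(y)=\mathbb E\gamma_t(y-\beta x_2)$ with $\beta=|Z|/\sqrt d$. The event $|\beta-1|\le1/d$ has probability at least $c/\sqrt d$. On it, $|y-\beta x_2|^2=|y-x_2|^2+O(1)$ whenever $|y|\le C\sqrt d$. Hence $\mathbb Ee^{\iota_t(x_2,y)}=O(\sqrt d)$ for such $y$. Apply Markov's inequality and a union bound. ∎

**A Gaussian exponential family.** For $\beta$ near $1$, define probability densities

$$\Gamma_\beta(x,\cdot)=Q_1e^{\beta\iota_1(x,\cdot)-\Lambda(\beta)}=\mathcal N(\beta\sigma_\beta x,\ \sigma_\beta I),\qquad\sigma_\beta^{-1}=\beta+\frac{1-\beta}{\alpha+1}.$$

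For $\beta\le1$ we have $\sigma_\beta\ge1$. So $\Gamma_\beta$ is the level-$1$ smoothing of a probability measure.

On the sphere, $\Lambda/d$ is a smooth function of $\beta$ that does not depend on $x$ or $d$. Direct computation gives

$$\Lambda(1)=0,\qquad I:=\Lambda'(1)=\tfrac d2\log(1+\alpha),\qquad\omega^2:=\Lambda''(1)=\frac{d\alpha(\alpha+2)}{2(\alpha+1)^2}.$$

Under $\gamma_t(\cdot-x)$, the variable $\iota_t$ has mean $\frac d2\log(1+\alpha/t)$ and variance $O(d)$. Changing $\log t$ from $0$ by $\lambda$ moves this mean by

$$(1+o(1))\frac{\lambda d\alpha}{2(\alpha+1)}=\Big(\frac\kappa2+o(1)\Big)B\omega. \tag{5}$$

This is where $k=d\alpha/(\alpha+2)$ enters. Note that $B\omega\asymp\sqrt{Ld}\gg L+\sqrt d$.

All measures below are mixtures of laws $\mathcal N((1+o(1))x_j,\ o(1)I)$. For $D(y)=\alpha y/(\alpha+2)$ and $u=2$, the error on each component is Gaussian, with bounded covariance and mean square $(2+o(1))k$. So Assumption 4.1 holds with $\theta=\sqrt{L/d}$ and dimension $(1+o(1))k$.

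**Part 1: construction.** Choose $\kappa'\in(2/\pi,1)$ and $\eta$ with $(1+\eta)\kappa'<\kappa/2$. Put

$$R=4+1/\eta,\qquad v_0=\kappa'B,\qquad\omega'=(1+\eta)\omega,\qquad\beta_0=1-(RB+v_0)/\omega'.$$

Let $\ell=\Lambda'(\beta_0)+v_0\omega'$ and $\varrho=(\ell-\iota_1)/\omega'$. Under $\Gamma_{\beta_0}$, the statistic $\varrho$ has mean $v_0$. Taylor's formula for $\Lambda$ gives

$$\mathbb Ee^{z(\varrho-v_0)}\le e^{z^2/(2(1+\eta))}\qquad\text{for real }z=O(B). \tag{6}$$

For a signed measure $\nu$ on $[-RB,RB]$, define

$$\Gamma^\nu=\Gamma_{\beta_0}\,\frac{(\nu*\phi)(\varrho)}{\phi(\varrho-v_0)} .$$

For $\nu=\delta_v$, this is a multiple of $\Gamma_\beta$ with $\beta=\beta_0-(v-v_0)/\omega'\le1$. By (6), the multiple is at most $1$. It equals $1$ when $v=v_0$. Thus $\Gamma^\nu$ is the level-$1$ smoothing of a measure that depends linearly and positively on $\nu$.

Take $g$ from Lemma B.2(ii), and set

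$$\nu=\delta_{v_0}+g1_{[-RB,RB]}\,dv,\qquad\bar\nu=|\nu|+L^{-1}1_{[-RB,RB]}\,dv .$$

Both differ from $\delta_{v_0}$ by $o(1)$ in norm. Let $p$ and $q$ be the normalizations of the positive measures whose level-$1$ smoothings are $m+\mu$ and $m-\mu$, where

$$m=\frac1N\sum_j\Gamma^{\bar\nu}(x_j,\cdot),\qquad\mu=\frac1N\sum_jS_j\Gamma^{\nu}(x_j,\cdot).$$

**Part 1: closeness.** Split each $\Gamma^\nu(x_j,\cdot)$ into three ranges of $\varrho$.

*Range $\varrho>0$.* Convexity gives $\Lambda(\beta)\ge(\beta-1)I$. We also have $1-\beta=O(B/\omega)$ and $|I-\ell|=O(B\omega)$. So on this range

$$\Gamma_\beta/Q_1\le e^{\beta\ell+(1-\beta)I}\le e^{\ell+O(L)}.$$

Take $N=\lceil e^{\ell+C_0L}\rceil$ with $C_0$ large. By Lemma B.3(i), this part of $\mu$ has expected norm at most $e^{-3L}$.

*Range $\varrho<-(R-3)B$.* Bound the indicator of this range by $e^{-2B(\varrho+(R-3)B)}$ and use (6). With $z=v-v_0$, the mass of $\Gamma^{\delta_v}$ there is at most

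$$\exp\Big(-2B^2(R-3)+\frac{(z-2B)^2}{2(1+\eta)}-\frac{z^2}2\Big)\le e^{-2B^2(R-3-1/\eta)}=e^{-4L}.$$

*Middle range.* Here the truncation of $g$ changes $g*\phi$ by at most $e^{-4L}$. So $|\nu*\phi|\le\varepsilon^{1-o(1)}$, while $\bar\nu*\phi\ge1/(2L)$. This part of $\mu$ is bounded pointwise by $\varepsilon^{1-o(1)}m$.

We have $|\mu|\le m$, and $\min(1,a+b)^2\le2a^2+2b$ for $a,b\ge0$. It follows that $\int\mu^2/m\le\varepsilon^{2-o(1)}$ with probability at least $1/2$. Normalization changes $h_1$ by $O(\|\mu\|_1)$. Hence $\Delta(1)\le\varepsilon^{2-o(1)}$.

**Part 1: separation.** Let $t=e^{-\lambda}$. The components indexed by $\delta_{v_0}$ carry mass $1-o(1)$, and on the $j$th of them $S=S_j$.

At level $t$, such a component is $\mathcal N(\beta_0\sigma_{\beta_0}x_j,(\sigma_{\beta_0}-1+t)I)$. Under it, $\iota_t$ has variance $O(d)$. Its mean is $d$ times a smooth function of $(\beta_0,\lambda)$. By (5), this mean equals $\Lambda'(\beta_0)+(\kappa/2+o(1))B\omega$, which exceeds $\log N$ by at least $cB\omega$.

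Lemma B.3(ii) now recovers $j$, and hence $S$, with error $o(1)$. Thus $\mathrm{TV}(t)\to1$ in probability over the code.

The inequality $\kappa>4/\pi$ is strict. We may therefore run the construction with $(1+\eta')L$ in place of $L$, for a small fixed $\eta'>0$. This gives $\Delta(1)\le\varepsilon^{2+\eta'}$ and proves part 1.

**Part 2.** Apply the last construction with $L/2$ in place of $L$ and a slightly smaller $\kappa$. It gives $\Delta(1)\le\varepsilon^{1+c}$. By (1) and $L\gg\log d$, some $t'\in[1,e^{1/d}]$ has $e(t')\le d\,\Delta(1)\le\varepsilon$.

Rescale this level to $t_0$. The shift $1/d=o(\lambda)$ is absorbed by the slack in $\kappa$, and it preserves Assumption 4.1. The claim follows from (1) and $\Delta\ge\mathrm{TV}^2$.

**Part 3.** Choose $1<\kappa'<\kappa/2$ and $N=\lceil e^{I-\kappa'B\omega}\rceil$. Let $p$ and $q$ be uniform on the codewords of positive and negative sign, respectively.

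Chernoff's bound and Lemma B.3(ii) give expected decoding error at most $\varepsilon^{1+c}$ at level $1$. Since $1-\Delta$ is at most four times the Bayes error, $1-\Delta(1)\le C\varepsilon^{1+c}$ with probability at least $1/2$.

At $t=e^{\lambda-1/d}$, equation (5) shows that $\iota_t\le\log N-L$ outside a set of $\gamma_t(\cdot-x)$-measure $o(1)$. Apply Lemma B.3(i) to the kernel restricted to $\{\iota_t\le\log N-L\}$. This gives $\mathrm{TV}(t)\to0$ in probability.

Finally, (1) gives some $t'\in[e^{-1/d},1]$ with $e(t')\le d(1-\Delta(1))\le\varepsilon$. Rescale it to $t_0$ and use (1) again. ∎

### B.8 Proofs of the corollaries

For Corollary 5.1, take $L=(\pi^2/16+\eta/4)k\lambda^2$. Use the minimum distance estimator (Yatracos, 1985) over the sets $\{p_{t_0}>p'_{t_0}\}$ with $p,p'\in\mathcal P$. By Hoeffding's inequality, its error at level $t_0$ exceeds $\varepsilon$ with probability at most $2|\mathcal P|^2e^{-n\varepsilon^2/2}=o(1)$. Now apply Theorem 4.2.

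For the converse, we may assume $\eta<\pi^2/8$. Use Theorem 4.5(1) with $L=(\pi^2/16-\eta/4)k\lambda^2$, choosing $d$ so that the resulting dimension is slightly below $k$. We have $\int(\sqrt{p_{t_0}}-\sqrt{q_{t_0}})^2\le2\Delta(t_0)$. So the laws of $n$ samples are within $\sqrt{2n}\,\varepsilon=o(1)$ in total variation.

For Corollary 5.2, cover each gap by an upward window from $t_j$ and a downward window from $t_{j+1}$. Assumption 4.1 also holds at $t_{j+1}$ with dimension $k_j$, because $t_{j+1}/t_j\to1$. Apply Theorem 4.3 to both windows and sum (1). ∎
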